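# A SHORT CONVERGENCE PROOF FOR INCREMENTAL BUNDLE METHODS WITH UPPER MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained convergence proof for the incremental proximal bundle method of van Ackooij and Frangioni, which minimizes a sum of convex Lipschitz functions known through oracles with bounded errors. One argument covers the base method and arbitrary mixtures of faithful and uniformly cheating oracles. We use the original rules for managing the bundles and the stabilization parameter, with one addition: the parameter must not decay geometrically along a final infinite sequence of null steps. An example shows that the original statements are false without this addition. Convergence of the stability centers themselves is proved when no oracle cheats, a minimizer exists, and the parameter is bounded over serious steps; the last two conditions cannot be dropped either.

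**Key words.** nonsmooth optimization, bundle methods, inexact oracles, upper models, noise reduction

**AMS subject classifications.** 90C25, 65K05

## 1. Introduction.

The problem studied in this note is

$$\nu=\inf\Big\{\,f(x)=f^0(x)+\sum_{k\in\mathcal K}f^k(x)\ :\ x\in\mathbb R^n\Big\}\ \ge-\infty, \tag{1.1}$$

with $\mathcal K$ finite and each $f^k:\mathbb R^n\to\mathbb R$ convex and $L^k$-Lipschitz. We write $L=\sum_k L^k$. The term $f^0$ is proper, closed, convex, and known exactly; it may be zero, or the indicator of a feasible set. The other components are accessed through inexact oracles. In Lagrangian relaxation, for instance, each oracle call requires solving a possibly hard subproblem, so one wants few calls and low accuracy.

The method of van Ackooij and Frangioni [12] maintains an *upper model* of each component besides the usual lower one. It can therefore skip oracle calls at *serious steps* (SS) as well as at *null steps* (NS). Oracles of limited accuracy are handled by *noise reduction* (NR) steps, an idea due to Kiwiel [8]. The main convergence result is [12, Theorem 3.4] for oracles that attain any requested accuracy, extended in [12, Theorem 4.16] to arbitrary mixtures of oracles.

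The only proof of these results that we know is the original one. It estimates the progress of an NS by solving a restricted dual master problem. It treats SS through convergence theorems of Correa and Lemaréchal [1] and of de Oliveira, Sagastizábal, and Lemaréchal [2], the latter being the closest general theory of inexact bundle methods. It then revisits the asymptotic analysis for three classes of oracles, each with its own NR, and once more for their mixture.

Our proof rests on three observations. First, all three forms of NR imply the same inequality, so the oracle classes need no separate analyses. Second, it is enough to prove that every positive stopping tolerance is met at some iteration, since asymptotic optimality then follows in a few lines. Third, while a tolerance is not met, each NS gains a fixed fraction of the predicted decrease, just as each SS does, provided that the stabilization parameter stays bounded and does not increase. No dual master problem and no external convergence theorem is needed.

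The tools are classical. Aggregation is from [6]. The use of the three-point inequality (2.7) for both SS and NS is standard [1, 5], and it also underlies the recent analyses [9, 10]. Recursions for the progress of NS appear in the complexity studies [3, 4, 7]; in particular, [4] obtains a geometric decrease for as long as the stopping test fails. These complexity results concern exact oracles. Our contribution is the reduction of the inexact, incremental analysis to the single argument of Proposition 3.2.

The theorems of [12] need a correction. They let the stabilization parameter vanish arbitrarily fast during a final sequence of NS, and the method can then stall at a nonoptimal point. We exclude only geometric decay, and we show that no geometric rate can be allowed in general. Moreover, convergence of the centers requires a minimizer and a bound on the parameter. Both are assumed in [12, Theorem 3.1] but omitted from [12, Theorem 3.4].

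Section 2 sets up the notation, and section 3 contains the algorithm and the proof. Section 4 recovers the statements of [12] and justifies the corrections. Section 5 concludes.

## 2. Ingredients of the method.

**2.1. The oracles.** The oracle for $f^k$ receives a point $x$ and an accuracy $\varepsilon^k\in[0,\infty]$. In [12] it also receives two targets, which save work but are not needed in the proof. It returns estimates $\underline f^k$ and $\bar f^k$, both finite if $\varepsilon^k<\infty$. Whenever $\underline f^k$ is finite it also returns a *cut*, i.e., an affine minorant of $f^k$, whose value at $x$ is $\underline f^k$.

Each oracle has an error bound $\bar\varepsilon^k\in[0,\infty)$, possibly unknown. The set $\mathcal K$ is partitioned into the *faithful* oracles $\mathcal F$ and the *uniformly cheating* ones $\mathcal C$:

$$\begin{aligned}
k\in\mathcal F:&\qquad \bar f^k\ge f^k(x),\qquad \bar f^k-\underline f^k\le\max\{\varepsilon^k,\bar\varepsilon^k\};\\
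k\in\mathcal C:&\qquad \bar f^k=\underline f^k\ge f^k(x)-\bar\varepsilon^k .
\end{aligned}\tag{2.1}$$

A faithful oracle is *cooperative* if $\bar\varepsilon^k=0$, and *informative* if $\bar\varepsilon^k$ is known. We denote by $\bar\varepsilon^{\mathcal F}$ and $\bar\varepsilon^{\mathcal C}$ the sums of the $\bar\varepsilon^k$ over the two classes.

**2.2. Lower and upper models.** The lower model $\check f^k\le f^k$ is the maximum of a finite nonempty *lower bundle* of cuts. An affine minorant of an $L^k$-Lipschitz function on $\mathbb R^n$ has slope of norm at most $L^k$, as one sees by moving to infinity along the slope. Hence $\check f^k$ is $L^k$-Lipschitz.

The upper model is built from a finite nonempty *upper bundle* of pairs $(p_i,\bar f_i)$:

$$\hat f^k(x)=\min\Big\{\sum_i\theta_i\bar f_i+L^k\Big\|x-\sum_i\theta_ip_i\Big\|\ :\ \theta\ge0,\ \sum_i\theta_i=1\Big\}. \tag{2.2}$$

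Each pair is either a finite oracle answer or a point on the graph of an earlier upper model. Clearly $\hat f^k(p_i)\le\bar f_i$, and adding pairs cannot increase $\hat f^k$. If $\bar f_i\ge f^k(p_i)-e$ for all $i$, then convexity and Lipschitz continuity give $\hat f^k\ge f^k-e$. By induction, the models $\check f=f^0+\sum_k\check f^k$ and $\hat f=f^0+\sum_k\hat f^k$ always satisfy

$$\check f\le f\le\hat f+\bar\varepsilon^{\mathcal C}. \tag{2.3}$$

**2.3. The master problem.** At iteration $\ell$ we have models $\check f_\ell$ and $\hat f_\ell$, a *stability center* $\bar x_\ell\in\operatorname{dom}f^0$, and a *stabilization parameter* $t_\ell>0$. The trial point is

$$x_{\ell+1}=\operatorname{argmin}_x\Big\{\check f_\ell(x)+\frac{\|x-\bar x_\ell\|^2}{2t_\ell}\Big\}. \tag{2.4}$$

Put $u_\ell=\hat f_\ell(\bar x_\ell)$, $z_\ell=(\bar x_\ell-x_{\ell+1})/t_\ell$, and

$$w_\ell=u_\ell-\check f_\ell(x_{\ell+1}),\qquad \Delta_\ell=w_\ell-\tfrac12t_\ell\|z_\ell\|^2,\qquad \alpha_\ell=w_\ell-t_\ell\|z_\ell\|^2. \tag{2.5}$$

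Thus $\alpha_\ell\le\Delta_\ell\le w_\ell$, and the optimal value of (2.4) is $u_\ell-\Delta_\ell$. The *predicted decrease* $w_\ell$ is denoted by $-v_{*,\ell}$ in [12].

Optimality in (2.4) means that $z_\ell\in\partial\check f_\ell(x_{\ell+1})$. Subdifferentials add when all summands but one are finite everywhere [11, Theorem 23.8], and the subdifferential of a finite maximum of affine functions is the convex hull of the active slopes. So for each $k$ there is a convex combination $a^k_\ell$ of cuts active at $x_{\ell+1}$, the *aggregate cut*, such that $a_\ell=f^0+\sum_ka^k_\ell$ has value $u_\ell-w_\ell$ and subgradient $z_\ell$ at $x_{\ell+1}$. Therefore, for every $y$,

$$f(y)\ge a_\ell(y)\ge u_\ell-\alpha_\ell+\langle z_\ell,y-\bar x_\ell\rangle. \tag{2.6}$$

Completing the square gives

$$a_\ell(y)+\frac{\|y-\bar x_\ell\|^2}{2t_\ell}\ \ge\ u_\ell-\Delta_\ell+\frac{\|y-x_{\ell+1}\|^2}{2t_\ell}. \tag{2.7}$$

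Finally, (2.6) at $y=\bar x_\ell$ and (2.3) give

$$\Delta_\ell\ge\alpha_\ell\ge-\bar\varepsilon^{\mathcal C}. \tag{2.8}$$

## 3. The algorithm and its convergence.

**3.1. The main loop.** We state the base method of [12] and its three NR mechanisms as one scheme.

0. *(Initialization)* Choose $\delta_1,\delta_2\ge0$, $0<m_1<m_2<1$, $0<m_3<1$, $\bar x_1\in\operatorname{dom}f^0$, and $t_1>0$. Initialize the bundles by calling each oracle with finite accuracy. Set $\ell=1$.

1. *(Master problem)* Solve (2.4). If $\alpha_\ell<-m_3t_\ell\|z_\ell\|^2$, go to Step 5.

2. *(Stopping test and targets)* If $\|z_\ell\|\le\delta_1$ and $\alpha_\ell\le\delta_2$, stop. Otherwise choose $\rho_\ell\in[m_1/2,m_1]$ and set
$$\underline{\mathtt{tar}}_\ell=u_\ell-(1-\rho_\ell)w_\ell,\qquad \overline{\mathtt{tar}}_\ell=u_\ell-(1-m_2)w_\ell,\qquad \varepsilon_\ell=\overline{\mathtt{tar}}_\ell-\underline{\mathtt{tar}}_\ell .$$
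If $\varepsilon_\ell<\bar\varepsilon^{\mathcal F}$ is known to hold, optionally go to Step 5.

3. *(Inner loop)* Call some of the oracles at $x_{\ell+1}$, possibly repeatedly, and add their answers to the bundles. Let $\check f_+$ and $\hat f_+$ be the resulting models.

4. *(SS/NS test)* An SS, which sets $\bar x_{\ell+1}=x_{\ell+1}$, is allowed if $\hat f_+(x_{\ell+1})\le\overline{\mathtt{tar}}_\ell$. An NS, which sets $\bar x_{\ell+1}=\bar x_\ell$, is allowed if $\check f_+(x_{\ell+1})\ge\underline{\mathtt{tar}}_\ell$. If neither is allowed, go to Step 5. Otherwise perform any allowed step and go to Step 6.

5. *(NR)* If $\|z_\ell\|^2\le\delta_1$, stop. Otherwise set $\bar x_{\ell+1}=\bar x_\ell$.

6. *(Bookkeeping)* Update the bundles, choose $t_{\ell+1}>0$, increase $\ell$, and go to Step 1.

The factor $\rho_\ell$ accommodates both lower targets of [12]. One is $\rho_\ell=m_1$. The other, $\rho_\ell=m_1\Delta_\ell/w_\ell$, is used when $\mathcal C=\emptyset$; then $\alpha_\ell\ge0$, so $w_\ell/2\le\Delta_\ell\le w_\ell$.

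Every iteration that gets past the stopping test in Step 2 satisfies

$$w_\ell\ge\max\{\alpha_\ell,\ (1-m_3)t_\ell\|z_\ell\|^2\}>0. \tag{3.1}$$

**3.2. The inner loop and the management rules.** The order of the oracle calls is irrelevant. We need only the following property.

**Assumption 1** (inner loop). *Step 3 is finite. If it ends with neither an SS nor an NS allowed, then $\hat f_+(x_{\ell+1})-\check f_+(x_{\ell+1})\le\bar\varepsilon^{\mathcal F}$.*

The inner loops of [12] give up only after calling every oracle with $\varepsilon^k=\beta^k\varepsilon_\ell$, for convex weights $\beta^k$. The gap between the models at $x_{\ell+1}$ is then at most $\sum_k(\bar f^k-\underline f^k)$. For cooperative oracles, and for informative ones with $\beta^k\varepsilon_\ell\ge\bar\varepsilon^k$, this sum is at most $\varepsilon_\ell$, so an SS or an NS is allowed. In [12, sections 4.2 and 4.4] each faithful oracle is taken to answer within $\bar\varepsilon^k$, so the sum is at most $\bar\varepsilon^{\mathcal F}$. (Under (2.1), a last call with $\varepsilon^k=0$ always enforces this.) Assumption 1 thus holds in all these cases.

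**Assumption 2** (bundle management).

(i) *Step 6 does not increase the value of the upper model at $\bar x_{\ell+1}$.*

(ii) *If the run ends with an infinite sequence of consecutive NS, then for all large $\ell$ and all $k$, Step 6 keeps the cuts produced at iteration $\ell$, together with either $a^k_\ell$ or all the cuts having positive weight in it.*

For an infinite run, let $\mathcal L_{\rm SS}$, $\mathcal L_{\rm NR}$, $\mathcal L_{\rm NS}$ be the index sets of the three kinds of step. Let $\mathcal J$ be the *first infinite set in this list*.

**Assumption 3** (management of $t_\ell$).

(i) *If $\mathcal J=\mathcal L_{\rm SS}$, then $\sum_{\ell\in\mathcal J}t_\ell=\infty$.*

(ii) *If $\mathcal J=\mathcal L_{\rm NR}$, then $\sup_{\ell\in\mathcal J}t_\ell=\infty$.*

(iii) *If $\mathcal J=\mathcal L_{\rm NS}$, then $t_\ell$ is eventually nonincreasing, and*

$$\text{there is no } q\in(0,1)\text{ such that } t_\ell=O(q^\ell). \tag{3.2}$$

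Except for (3.2), these requirements follow from [12, Assumptions 2, 3, and 7] and the retention of the new cuts used in [12, Lemma 3.2]. Condition (3.2) holds whenever $\sum_\ell t_\ell=\infty$, and in particular under the safeguard $\inf_\ell t_\ell>0$ suggested in [12, section 3.2].

By Assumption 2(i) the sequence $u_\ell$ is nonincreasing, and it drops by at least $(1-m_2)w_\ell$ at each SS. In an infinite run it therefore has a limit $u_\infty$, and

$$u_\infty>-\infty\quad\Longrightarrow\quad\sum_{\ell\in\mathcal L_{\rm SS}}w_\ell<\infty. \tag{3.3}$$

**3.3. Convergence.** Assumptions 1–3 are in force throughout this subsection. Put $\varepsilon'=\bar\varepsilon^{\mathcal F}/(m_2-m_1)$. We first merge the three forms of NR.

**Lemma 3.1.** *Whenever Step 5 is reached, $\alpha_\ell+m_3t_\ell\|z_\ell\|^2<\varepsilon'$.*

*Proof.* Coming from Step 1, the left-hand side is negative. Otherwise $(m_2-m_1)w_\ell\le\varepsilon_\ell<\bar\varepsilon^{\mathcal F}$, either by the test in Step 2 or by Assumption 1 and the failure of both tests in Step 4. The left-hand side is at most $w_\ell$. ∎

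Call iteration $\ell$ *$\delta$-final* if $\|z_\ell\|\le\delta$ and either $\alpha_\ell\le\delta$ or $\ell\in\mathcal L_{\rm NR}$.

**Proposition 3.2.** *In an infinite run with $u_\infty>-\infty$, the set $\mathcal J$ contains a $\delta$-final iteration for every $\delta>0$.*

*Proof.* Suppose that for some $\delta>0$ it contains none. If $\mathcal J=\mathcal L_{\rm NR}$, then Lemma 3.1 and (2.8) give $m_3\delta^2t_\ell<\varepsilon'+\bar\varepsilon^{\mathcal C}$ on $\mathcal J$, against Assumption 3(ii). In the other two cases, (3.1) gives

$$w_\ell\ge\min\{\delta,\ (1-m_3)\delta^2t_\ell\}\qquad(\ell\in\mathcal J). \tag{3.4}$$

If $\mathcal J=\mathcal L_{\rm SS}$, then (3.3) and (3.4) give $\sum_{\ell\in\mathcal J}t_\ell<\infty$, against Assumption 3(i).

So let $\mathcal J=\mathcal L_{\rm NS}$, and consider only large $\ell$. The center is fixed and $t_\ell$ is nonincreasing, hence (3.4) gives $t_\ell\le Mw_\ell$ for a constant $M$. The function $h=\sum_k(\check f^k_{\ell+1}-a^k_\ell)$ is $2L$-Lipschitz, and $\check f_{\ell+1}=a_\ell+h$. By Assumption 2(ii) and the NS test, $h\ge0$ and $h(x_{\ell+1})\ge m_1w_\ell/2$.

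Add $h(y)$ to both sides of (2.7) and take $y=x_{\ell+2}$. Since $t_{\ell+1}\le t_\ell$, the left-hand side is at most the optimal value $u_{\ell+1}-\Delta_{\ell+1}$ of the next master problem. Since $u_{\ell+1}\le u_\ell$,

$$D_\ell:=\Delta_\ell-\Delta_{\ell+1}\ \ge\ h(x_{\ell+2})+\frac{\|x_{\ell+2}-x_{\ell+1}\|^2}{2t_\ell}.$$

Both terms on the right are nonnegative, so each is at most $D_\ell$. Consequently

$$\tfrac12m_1w_\ell\le h(x_{\ell+1})\le h(x_{\ell+2})+2L\|x_{\ell+2}-x_{\ell+1}\|\le D_\ell+2L\sqrt{2Mw_\ell D_\ell}.$$

Dividing by $w_\ell$ shows that $D_\ell/w_\ell$ is bounded away from zero. Thus, for some $\kappa\in(0,1)$,

$$\Delta_{\ell+1}\le\Delta_\ell-\kappa w_\ell\le(1-\kappa)\Delta_\ell. \tag{3.5}$$

By (2.8) and (3.5), $w_\ell\to0$. Then $t_\ell\|z_\ell\|^2\to0$ by (3.1), so $\Delta_\ell$ decreases to $0$ and is nonnegative. Now (3.5) yields $\kappa t_\ell/M\le\kappa w_\ell\le\Delta_\ell=O((1-\kappa)^\ell)$, against (3.2). ∎

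The convergence theorem follows.

**Theorem 3.3.** *Let the oracles be any mixture as in* (2.1)*, and let Assumptions* 1–3 *hold.*

(a) *If the algorithm stops at iteration $\ell$, then for all $y$*
$$f(\bar x_\ell)\le f(y)+\bar\varepsilon^{\mathcal C}+\max\{\delta_2,\varepsilon'\}+\max\{\delta_1,\sqrt{\delta_1}\}\,\|y-\bar x_\ell\|.$$

(b) *If $\delta_1,\delta_2>0$, then either the algorithm stops or $u_\ell\to-\infty$. In the latter case $f(\bar x_\ell)\to-\infty=\nu$.*

(c) *If the run is infinite, then*
$$u_\infty\le\nu+\eta\qquad\text{and}\qquad\limsup_{\ell\to\infty}f(\bar x_\ell)\le\nu+\eta+\bar\varepsilon^{\mathcal C},$$
*where $\eta=\varepsilon'$ if $\mathcal J=\mathcal L_{\rm NR}$ and $\eta=0$ otherwise.*

(d) *If the run is infinite, $\bar\varepsilon^{\mathcal C}=0$, $f$ has a minimizer, and $t_\ell$ is bounded over $\mathcal L_{\rm SS}$, then $\bar x_\ell$ converges to an $\eta$-optimal point.*

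*Proof.* (a) At termination $\|z_\ell\|\le\max\{\delta_1,\sqrt{\delta_1}\}$ and, by Step 2 or Lemma 3.1, $\alpha_\ell\le\max\{\delta_2,\varepsilon'\}$. Apply (2.3) and (2.6).

(b) For $\delta=\min\{\delta_1,\delta_2,1\}$, a $\delta$-final iteration would stop the algorithm. Apply Proposition 3.2 and (2.3).

(c) At an SS, (2.7) gives, for every $y$,

$$\|\bar x_{\ell+1}-y\|^2\le\|\bar x_\ell-y\|^2+2t_\ell\,\big(w_\ell+f(y)-u_\ell\big). \tag{3.6}$$

Suppose that $u_\infty>f(y)+\eta$ for some $y$. By (3.3), the last term of (3.6) is negative at all but finitely many SS. Hence $R=\sup_\ell\|\bar x_\ell-y\|$ is finite. For any $\delta>0$, Proposition 3.2 provides a $\delta$-final $\ell\in\mathcal J$, at which (2.6) and Lemma 3.1 give

$$u_\infty\le u_\ell\le f(y)+\max\{\delta,\eta\}+\delta R.$$

Letting $\delta\to0$ gives a contradiction. So $u_\infty\le\nu+\eta$, and (2.3) gives the second bound.

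(d) Here $u_\ell\ge f(\bar x_\ell)$. So the set $Y=\{y:f(y)\le u_\infty\}$ contains the minimizers and, $f$ being closed, every cluster point of the centers. For $y\in Y$ and $j\ge\ell$, (3.6) gives

$$\|\bar x_j-y\|^2\le\|\bar x_\ell-y\|^2+2\sum_{i\in\mathcal L_{\rm SS},\ i\ge\ell}t_iw_i .$$

By (3.3) the sum is finite and tends to $0$ as $\ell\to\infty$. Taking for $y$ a minimizer shows that the centers are bounded. Taking for $y$ a cluster point shows that they converge to it. By (c), $f(y)\le u_\infty\le\nu+\eta$. ∎

## 4. The original statements and their hypotheses.

**4.1. Specializations.** In [12], a point $\bar x$ is *approximately $e$-optimal* if $f$ has an $e$-subgradient at $\bar x$ that passes the norm test of the stopping rule. By (2.3) and (2.6), $z_\ell$ is an $(\alpha_\ell+\bar\varepsilon^{\mathcal C})$-subgradient at $\bar x_\ell$. The proof of (a) thus gives this property with $e=\bar\varepsilon^{\mathcal C}+\max\{\delta_2,\varepsilon'\}$.

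*Cooperative oracles.* Here $\bar\varepsilon^{\mathcal C}=\varepsilon'=0$, so (2.8) and Lemma 3.1 exclude NR, and the scheme is the base method of [12]. Let $\nu>-\infty$. With positive tolerances the method stops at an approximately $\delta_2$-optimal point. With $\delta_1=0$ it either stops at a $\delta_2$-optimal point or generates a minimizing sequence, which converges to a minimizer under the hypotheses of (d). This is [12, Theorem 3.4], corrected as announced.

*Arbitrary mixtures.* Let $\bar\varepsilon=\bar\varepsilon^{\mathcal F}+\bar\varepsilon^{\mathcal C}$, and choose $m_3=m_2-m_1$ and $\delta_2=\bar\varepsilon(1-m_3)/m_3$ as in [12, Theorem 4.16]. Then

$$\bar\varepsilon^{\mathcal C}+\delta_2\le\bar\varepsilon/m_3,\qquad \bar\varepsilon^{\mathcal C}+\varepsilon'\le\bar\varepsilon/m_3 .$$

By (a) and (c), the method either stops at an approximately $(\bar\varepsilon/m_3)$-optimal point or is asymptotically $(\bar\varepsilon/m_3)$-optimal. This is the conclusion of that theorem.

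*A single class of oracles.* The methods of [12, sections 4.1 and 4.2] have $\mathcal C=\emptyset$, with the option in Step 2 always taken or never taken, respectively. Their error is at most $\max\{\delta_2,\varepsilon'\}$. The method of [12, section 4.3] has $\mathcal F=\emptyset$. Its error is at most $\bar\varepsilon+\delta_2$ at termination and $\bar\varepsilon$ in the limit. Some clauses of [12, Theorems 4.7 and 4.14] quote smaller errors, which Example 4.3 rules out.

**4.2. Why the corrections are needed.** All the examples have $n=1$, $f^0=0$, and a single component.

*Example* 4.1 (geometric decay). Fix any $q\in(0,1)$. Take $f(x)=|x|$, $\bar x_1=3$, $t_\ell=q^\ell$, $m_1=(1-q)/4$, $m_2=(1+q)/4$, and $\delta_1<1$. The oracle always returns the exact value as its upper estimate. It returns the cut $x-q$ initially and the cut $x-q^{\ell+1}$ at iteration $\ell$. Nothing is discarded. By induction,

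$$\bar x_\ell=u_\ell=3,\qquad\check f_\ell(x)=x-q^\ell,\qquad z_\ell=1,\qquad w_\ell=2q^\ell .$$

Indeed, the new cut raises the lower model by $2m_1w_\ell$, whereas $f$ decreases only by $w_\ell/2<(1-m_2)w_\ell$, so an NS is forced. The oracle's gap is $q^{\ell+1}=(m_2-m_1)w_\ell\le\varepsilon_\ell$, so it meets the requested accuracy.

All the hypotheses of [12, Theorem 3.4] hold, yet the method never stops and its error remains $3$. Viewing the oracle as faithful with $\bar\varepsilon=q$ contradicts [12, Theorem 4.16] as well, since $\bar\varepsilon/(m_2-m_1)=2$. Hence no ratio $q$ can be exempted from (3.2).

*Example* 4.2 (nonconvergent centers). Let $\delta_1=0$. For $f(x)=\sqrt{1+x^2}-x$, with an exact oracle and $t_\ell=1$, all cuts have negative slope, so the run is infinite. By (c), $f(\bar x_\ell)\to0=\nu$, and therefore $\bar x_\ell\to\infty$. Thus $\nu>-\infty$ cannot replace the existence of a minimizer in (d).

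Now let $f(x)=\max\{|x|-1,0\}$, $m_1=1/4$, $m_2=3/4$, $s_\ell=4^{-\ell}$, and $t_\ell=2/s_\ell$. Suppose that $\bar x_\ell=(-1)^\ell$ and that the bundles consist of the pair $(\bar x_\ell,s_\ell)$ and the cut $s_\ell(\bar x_\ell x-1)$. Then $x_{\ell+1}=-\bar x_\ell$, $w_\ell=3s_\ell$, and $\overline{\mathtt{tar}}_\ell=s_{\ell+1}$. A cooperative oracle may return the upper estimate $s_{\ell+1}$ and the cut $s_{\ell+1}(x_{\ell+1}x-1)$, since its gap is $s_{\ell+1}\le\varepsilon_\ell$. Performing an SS and keeping only this answer reproduces the situation at $\ell+1$. The centers oscillate forever, so the bound on $t_\ell$ in (d) cannot be dropped.

*Example* 4.3 (the error terms). Let $f(x)=|x|$ and $\bar\varepsilon=1$. Starting from $\bar x_1=1$, an oracle of either class may return only the zero cut. The method then stops with error $1$ even if $\delta_1=0$. So the error is not bounded by $\delta_2$ alone.

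Next take a cheating oracle, $\bar x_1=t_1=2$, $m_2<1/2$, $0<\delta_1<1$, and $\delta_2=1$. Let the first two cuts be $x-1$ and $0$. The first iteration is an NS. With $t_2=1/\delta_1$ the second has $z_2=\delta_1$ and $\alpha_2=1-\delta_1$, so the method stops with error $2=\bar\varepsilon+\delta_2$, however small $\delta_1$ is. So this sum cannot be replaced by $\max\{\bar\varepsilon,\delta_2\}$.

## 5. Conclusions.

Under Assumptions 1–3, convergence of the incremental bundle method reduces to one fact. If the upper estimates stay bounded below and some positive tolerance is never met, then the run violates one of the three rules on the stabilization parameter. The oracle errors enter the proof only through (2.3) and Assumption 1, so mixtures of oracles require no additional argument. The same holds for constraints and easy components, which are absorbed in $f^0$.
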